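\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\fix}{fix}
\DeclareMathOperator{\var}{var}

\begin{document}
\title{Exact rates of asymptotic independence between class functions and other metrics on the symmetric group}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

Distances between permutations are the raw material of rank correlation. Some of them, such as those of Hamming and Cayley, see only the cycle type. Others, such as Spearman's rho, Kendall's tau and Ulam's distance, depend on the order of the symbols. Jiang \cite{Ji} showed that for a uniform permutation of $n$ symbols every class function is asymptotically independent of these three. He bounded the rate, in Kolmogorov distance, by $\log n/n^{1/2}$ for the statistics of Spearman and Kendall, and by $\log n/n^{1/6}$ for the longest increasing subsequence.

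This paper determines how far those rates can be improved. For the worst class function we find the exact rate in each case, together with its leading constant. For Spearman's and Kendall's statistics the logarithm can be removed, and nothing more. For the longest increasing subsequence the exponent is $1/2$ rather than $1/6$. The longest decreasing subsequence has the same distribution as the longest increasing one, but it decouples faster, with exponent $2/3$. In every case the Hamming distance is asymptotically the worst class function: to leading order, the cycle type acts only through the number of fixed points.

The exponents have a simple explanation. A fixed point lies on the diagonal of the permutation matrix. A longest increasing subsequence runs along the diagonal, while a longest decreasing one crosses it once. We must therefore find the probability that a new point at a given place pushes the length past a given value. Most of the paper is devoted to a local limit theorem for this probability, and to showing that several new points contribute additively.

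\section{Rates of asymptotic independence}

Let $\sigma$ be uniform in $S_n$, let $\lambda(\sigma)$ be its cycle type, and let $\fix(\lambda)$ be the number of parts of $\lambda$ equal to $1$. We write $I$ and $D$ for the lengths of the longest increasing and decreasing subsequences, $\tau$ for the number of inversions, and $\rho_q=\sum_i|\sigma(i)-i|^q$, where $q\ge1$ is fixed. A bar over $\tau$ or $\rho_q$ denotes normalization to mean $0$ and variance $1$. The following is the rate of \cite[Definition 2]{Ji}, maximized over class functions.

\begin{definition}
For a real function $X$ on $S_n$, put
\[
\Delta_n(X)=\sup_{f}\ \sup_{a,b\in\R}\big|\PP[X\le a,\,f\le b]-\PP[X\le a]\,\PP[f\le b]\big|,
\]
where $f$ ranges over the real class functions on $S_n$.
\end{definition}

We need some constants. Let $F$ be the GUE Tracy--Widom distribution function and $\varphi$ the standard normal density. Let $(\cA_i)$ and $(\cB_i)$ be independent parabolic Airy line ensembles, so that $\cA_1(y)+y^2$ is the stationary Airy$_2$ process. For $0<u<1$ put
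\[
\cV_u(y)=u^{1/3}\cA_1(u^{-2/3}y)+(1-u)^{1/3}\cB_1((1-u)^{-2/3}y).
\]
We shall see that the location and value of the maximum of $\cV_u$ have a continuous joint density $\psi_u(z,x)$, and that
\[
\Psi(x)=\frac12\int_0^1\psi_u(0,x)\,du
\]
is finite, positive and continuous, and tends to $0$ at $\pm\infty$.

For $X=\rho_q$ let $g(u,v)=|u-v|^q$, and for $X=\tau$ let $g(u,v)=u+v-2uv$. With $U,U'$ independent and uniform on $[0,1]$, put
\[
m_X=\E g(U,U')-\E g(U,U),\qquad s_X^2=\var g(U,U')-2\var\E[g(U,U')\mid U],
\]
and $\kappa_X=m_X/s_X>0$. For example $\kappa_\tau=\kappa_{\rho_2}=1$ and $\kappa_{\rho_1}=\sqrt{5/2}$.

\begin{theorem}\label{rates}
As $n\to\infty$,
\[
\Delta_n(I)\sim\frac{\max\Psi}{e}\,n^{-1/2},\qquad
\Delta_n(D)\sim\frac{\max F'}{2e}\,n^{-2/3},\qquad
\Delta_n(X)\sim\frac{\kappa_X}{e\sqrt{2\pi}}\,n^{-1/2}\quad(X=\rho_q,\tau).
\]
The same asymptotics hold if the supremum over $f$ is replaced by the single choice $f=n-\fix$, the Hamming distance to the identity.
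\end{theorem}

This follows from an expansion on individual conjugacy classes.

\begin{theorem}\label{expansion}
The following hold uniformly over partitions $\lambda$ of $n$ with at most $(\log n)^2$ parts. Write $j=\fix(\lambda)$. Uniformly over integers $k=2\sqrt n+xn^{1/6}$,
\begin{align*}
\PP[I\le k\mid\lambda]-\PP[I\le k]&=\big(-(j-1)\Psi(x)+o(j+1)\big)\,n^{-1/2},\\
\PP[D\le k\mid\lambda]-\PP[D\le k]&=\big(\tfrac12(j-1)F'(x)+o(j+1)\big)\,n^{-2/3}.
\end{align*}
For $X=\rho_q$ or $\tau$, uniformly over $x\in\R$,
\[
\PP[\bar X\le x\mid\lambda]-\PP[\bar X\le x]=\big(\kappa_X(j-1)\varphi(x)+o(j+1)\big)\,n^{-1/2}.
\]
\end{theorem}

\begin{proof}[Proof of Theorem \ref{rates}]
The quantity inside the absolute value in the definition of $\Delta_n$ is
\[
\E\big[(\PP[X\le a\mid\lambda]-\PP[X\le a])\,1_{\{f\le b\}}\big].
\]
If $N$ is the number of cycles of $\sigma$, then $\E2^N=n+1$. So the types with more than $(\log n)^2$ parts have total probability smaller than any power of $n$, and Theorem \ref{expansion} applies to the others. Since $\E\fix=1$, every event $H$ satisfies $|\E[(\fix-1)1_H]|\le\PP[\fix=0]$, with equality for $H=\{\fix\ge1\}$. Finally $\PP[\fix=0]\to1/e$.
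\end{proof}

Since \cite{Ji}, the limit laws of these statistics on conjugacy classes have been studied in some depth. Kammoun \cite{K1,K2} proved Tracy--Widom limits under conditions on the number of cycles, by a coupling that merges cycles. Dubach \cite{Du} introduced the geometric construction used in Section \ref{ulam} and obtained laws of large numbers. He and F\'eray and Kammoun \cite{FK} proved asymptotic normality of pattern counts. Dubach's bound $O(n^{-1/2})$ on the speed of convergence is of the right order for Kendall's tau, and the mean of $\tau$ on a class is known exactly \cite{Hu}.

I know of no earlier lower bound on these rates, and of no improvement of the exponent $1/6$ for $I$ or $D$. Comparing each conditional law with its limit would not give Theorem \ref{rates}: the finite size correction to the Tracy--Widom law is of order $n^{-1/3}$ (see \cite{FM}), which is larger than the effects we are after.

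\section{Hammersley's device and resampling}

We call a quantity \emph{negligible} if it is $O(n^{-s})$ for every $s$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. The letters $C,c$ denote positive constants. All estimates are uniform in the integer $k=2\sqrt n+xn^{1/6}$. We put
\[
\epsilon=10^{-4},\qquad\theta=n^{-1/6+\epsilon},\qquad\bar u=\min(u,1-u),\qquad\Sigma=\{(u,v)\in[0,1]^2:|v-u|\le3\theta\}.
\]

Let $\Pi$ consist of $n$ independent uniform points in the unit square, and let $L$ be the size of its largest increasing chain. For $p=(u,v)$, let $A(v)$ and $B(v)$ be the sizes of the largest chains in $[0,u]\times[0,v]$ and in $(u,1]\times(v,1]$. Put $V(p)=V(v)=A(v)+B(v)$, where we suppress $u$ when it is fixed. For each $u$ we have $L=\max_vV(v)$. For integers $r\ge0$ define
\[
E_r(p)=\{V(p)\ge k-r,\ L\le k+r\}.
\]
Thus $E_0(p)$ is the event that $p$ is \emph{pivotal}: adding it raises $L$ from $k$ to $k+1$. We use these definitions for other point sets too. If $E_0(p)$ holds for one set, then $E_r(p)$ holds for any set that differs from it in at most $r$ points.

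We shall quote three results.

(a) The variable $n^{-1/6}(I-2\sqrt n)$ converges to $F$ in distribution and with all moments \cite{BDJ}. Hence the size $L'$ of the largest chain in a rectangle of area $\alpha$ satisfies
\begin{equation}\label{moments}
\|L'-2\sqrt{n\alpha}\|_s\le C_s(1+n\alpha)^{1/6}\qquad(s\ge1),
\end{equation}
both for $\Pi$ and for a Poisson process of intensity $n$.

(b) Let $\Lambda_i(s)$ be the length of row $i$ of the Robinson--Schensted shape of a unit Poisson process on $[0,1]\times[0,s]$. As $s\to\infty$, the curves $s^{-1/6}(\Lambda_i(s+2ys^{5/6})-2\sqrt s-2ys^{1/3})$ converge jointly in distribution, uniformly on compact sets, to $\cA_i(y)$ \cite[Corollary 6.5]{DNV}. The limit curves are strictly ordered and have the Brownian Gibbs property \cite{CH}. In particular, given the lower curves and $\cA_1$ off an interval, $\cA_1$ on that interval is a Brownian bridge of variance $2$ conditioned to stay above $\cA_2$.

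(c) A simple random walk bridge of length $N$ from $0$ to $(h+o(1))\sqrt N$, conditioned to stay nonnegative, converges under diffusive scaling to the three-dimensional Bessel bridge from $0$ to $h$. See \cite[Theorem 2.4]{CC}, and the comment after Hypothesis 2.2 there for periodic walks.

By \eqref{moments}, the typical value of $V(p)$ is
\[
\bar V(p)=2\sqrt{nuv}+2\sqrt{n(1-u)(1-v)}=2\sqrt n-\sqrt n\big[(\sqrt u-\sqrt v)^2+(\sqrt{1-u}-\sqrt{1-v})^2\big].
\]
Note that $\bar V(p)\le2\sqrt n-\frac12\sqrt n\,(v-u)^2$.

\begin{lemma}\label{local}
W.o.p., $|V(p)-\bar V(p)|\le n^{1/6+\epsilon}$ for all $p$, and every $p$ with $V(p)\ge L-n^{1/6}$ satisfies
\begin{equation}\label{lens}
|v-u|\le\min(2\theta,\ 2\theta\sqrt{\bar u}+\theta^2).
\end{equation}
On this event, for $r\le n^\epsilon$, the event $E_r(p)$ fails unless \eqref{lens} holds, and it holds for $\Pi$ if and only if it holds for $\Pi\cap\Sigma$.
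\end{lemma}

\begin{proof}
Apply \eqref{moments} on a grid of mesh $1/n$ and use monotonicity to get the first assertion. If $V(p)\ge L-n^{1/6}$, the square bracket in $\bar V(p)$ is then at most $\theta^2$, which gives \eqref{lens}. In particular all chains of size at least $L-2r$ lie in $\Sigma$.
\end{proof}

Our main tool is resampling in the manner of Corwin and Hammond \cite{CH}. Fix $u$. The functions $A$ and $B$ are the first rows of the Robinson--Schensted shapes of the points in their rectangles. Let $A^{(2)},B^{(2)}$ be the second rows. To \emph{free} $A$ and $B$ on given collections of disjoint open intervals is to condition on all the lower rows, and on the values of $A$ and $B$ off their respective intervals. The number of jumps in each interval is then known. The \emph{free law} places these jumps independently and uniformly in their intervals.

We also use a Poisson process of intensity $n$ on $[0,1]\times[-1,1]$ in place of $\Pi$. In that case $L$ and $A$ still refer to the unit square, but $B(v)$ is defined for negative $v$ too. The next lemma holds in both models.

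\begin{lemma}\label{gibbs}
The conditional law of the freed curves is the free law conditioned on $\{A\ge A^{(2)},\,B\ge B^{(2)}\}$. Moreover:
\begin{enumerate}
\item[(i)] An event that is decreasing in $(A,B)$ has conditional probability at most its free probability.
\item[(ii)] Suppose $A$ and $B$ have $a$ and $b$ jumps in a freed interval $(v,v')$, and that $h=j-V(v)$ and $h'=j-V(v')$ are nonnegative integers. The free probability that $V\le j$ on $[v,v']$ is at most $(h+1)(h'+1)/(a+1)$. It equals $(h+1)/(a+1)$ if $h'=0$, and $(h'+1)/(b+1)$ if $h=0$.
\item[(iii)] Suppose only $B$ is freed, on $(v-W,v+W)$, where it has $b$ jumps. Let $\pi_\beta$ be the conditional probability that $\beta$ of them lie above $v$. Then $\pi_\beta/\binom b\beta$ is nondecreasing in $\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given the numbers of points on the two sides of $u$, the sides are independent. On the left, the insertion tableau is uniform given its shape, and is independent of the ordered heights of the points. Replace the entry $i$ by the $i$th smallest height. The result is a uniformly distributed increasing filling of the shape by real numbers, and its rows list the jumps of $A,A^{(2)},\dots$. Given the lower rows, the only constraint on the first row is $A\ge A^{(2)}$. The right side is symmetric. This proves the first assertion.

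The conditioning event is increasing in $(A,B)$, and the curves are monotone functions of each jump position. So (i) is Harris's inequality. Also $\pi_\beta/\binom b\beta$ is proportional to the free probability of the conditioning event given $\beta$, which gives (iii). For (ii), the jumps of the two kinds occur in uniformly random order, and the reflection principle gives the probability
\[
1-\binom{a+b}{a-h-1}\Big/\binom{a+b}{a}=1-\prod_{i=1}^{h'+1}\Big(1-\frac{h+1}{a+i}\Big)_+.\qedhere
\]
\end{proof}

Fixed points lie on the diagonal in the coordinates given by ranks, so we need to pass to those coordinates. Let $\PP^\circ$ refer to the point set $\{((i-\frac12)/n,(\sigma(i)-\frac12)/n):i\le n\}$. A \emph{grid point} is an element of $\{0,\frac1n,\dots,1\}^2$. A set of one or two grid points is \emph{admissible} if the vertical lines through its points cut the square into strips of width at least $n^{-0.7}$, and so do the horizontal lines.

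\begin{lemma}\label{grid}
Let $r\le n^\epsilon$. Uniformly over admissible sets $P$, up to a negligible term,
\[
\PP^\circ\Big[\bigcap_{p\in P}E_r(p)\Big]=(1+o(1))\,\PP\Big[\bigcap_{p\in P}E_r(p)\Big].
\]
Also $\PP^\circ[E_r(p)]$ is negligible for all grid points $p\notin\Sigma$.
\end{lemma}

\begin{proof}
Let $\cR$ be the event that each strip contains exactly its expected number of points of $\Pi$. The permutation defined by $\Pi$ is independent of the order statistics of the two coordinates, so the probability under $\PP^\circ$ is the probability under $\PP[\,\cdot\mid\cR]$. For any one or two grid points, $\PP[\cR]\ge cn^{-2}$. In view of Lemma \ref{local}, the last assertion follows, and for the first it suffices to prove that $\PP[\cR\mid\Pi\cap\Sigma]=(1+o(1))\PP[\cR]$ w.o.p.

Discard a widest vertical and a widest horizontal strip. Let $\xi\in\{0,1\}^d$, $d\le4$, record which of the other strips contain a uniform point, and let $\mu=\E\xi$. Then $\PP[\xi=0]\ge c$, and $\PP[\xi=e_a]\ge c\mu_a$ for each unit vector $e_a$. Strip $a$ meets $\Sigma$ in area $O(\theta\mu_a)$. So these bounds persist when the point is conditioned to avoid $\Sigma$, and the covariances of the variables $\xi_a/\sqrt{\mu_a}$ change by $O(\theta)$. For both laws the characteristic function is at most $\exp(-c\sum\mu_at_a^2)$ in modulus on $[-\pi,\pi]^d$. As $n\mu_a\ge n^{0.3}$, Fourier inversion gives a uniform local central limit theorem for both.

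Let $\mu^*$ be the mean of $\xi$ for a point outside $\Sigma$. Given $\Pi\cap\Sigma$, the event $\cR$ asks that the sum of $\xi-\mu^*$ over the other points be equal to
\[
n(\mu-\mu^*)-\sum_{\Pi\cap\Sigma}(\xi-\mu^*).
\]
This vector has mean zero, and its coordinate $a$ has variance $O(n\theta\mu_a)$. By Bernstein's inequality that coordinate is at most $n^{-0.05}\sqrt{n\mu_a}$ in modulus w.o.p. Also $|\Pi\cap\Sigma|=O(n\theta)$ w.o.p. The two local limit theorems now give asymptotically equal probabilities.
\end{proof}

\section{Pivotal points}

We first bound the probability of $E_r(p)$ without logarithmic loss. Rotation of the square by a half turn allows us to assume $u\le1/2$.

\begin{lemma}\label{one}
Let $p=(u,v)\in\Sigma$ with $0<u\le1/2$, and put $W=n^{-1/6}/4$ and $w=u^{2/3}W$. Suppose that the model is Poisson or that $v\ge W$. Then
\begin{equation}\label{crude}
\PP[E_r(p)]\le C(r+1)n^{-1/6}(1+|v-u|/W).
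\end{equation}
Suppose also that $u\ge n^{-1/2}$ and $|v-u|\le u/2$. If the event $H$ is determined by the lower rows and by $A,B$ off $(v-W,v+W)$, then
\begin{equation}\label{fine}
\PP[E_r(p)\cap H]\le C(r+1)^5\,n^{-1/2}u^{-2/3}(1+|v-u|/w)^3\,\PP[H\cap\{V(p)\ge k-r\}]^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Put $M=W\sqrt n$ and $N=w\sqrt n$. Let $b_\pm$ be the number of jumps of $B$ between $v$ and $v\pm W$. Under the hypotheses of \eqref{fine} we have $w\le u/4$ and $N\ge1/4$, and we let $a_\pm$ be the number of jumps of $A$ between $v$ and $v\pm w$. Define
\[
T_0=1+\sum_\pm\frac{|b_\pm-M|}{\sqrt M},\qquad T=T_0+\sum_\pm\frac{|a_\pm-N|}{\sqrt N}.
\]
In the relevant ranges, the functions $2\sqrt{nuv'}$ and $-2\sqrt{n(1-u)(1-v')}$ of $v'$ have slopes $\sqrt n(1+O(|v'-u|/u))$ and $\sqrt n(1+O(|v'-u|))$. Since $Nw/u\asymp\sqrt N\asymp(nu^2)^{1/6}$ and $MW\asymp\sqrt M\asymp n^{1/6}$, \eqref{moments} gives
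\begin{equation}\label{Tmom}
\|T_0\|_s\le C_s(1+|v-u|/W),\qquad\|T\|_s\le C_s(1+|v-u|/w).
\end{equation}

Let $T'$ be $T_0$ or $T$, and let $s\in\{0,2\}$. We claim that for every integer $j$,
\begin{equation}\label{switch}
\E[T'^s;\,V(p)=j,\,H]\le CM^{-1/2}\,\E[T'^{s+1};\,V(p)\ge j,\,H].
\end{equation}
Free $B$ on $(v-W,v+W)$. The condition $V(p)=j$ fixes a value $\beta$ of $b_+$ and a value $t$ of $T'$. Consider the integers $0\le i\le c\sqrt M/t$, where $c$ is small. There are at least $c\sqrt M/t$ of them. By Lemma \ref{gibbs}(iii), each step from $\beta$ to $\beta+i$ multiplies $\pi$ by at least $1-Ct/\sqrt M$, so $\pi_{\beta+i}\ge\pi_\beta/2$. When $b_+=\beta+i$ we have $V(p)\ge j$ and $T'\ge t/2$. Summing over $i$ proves \eqref{switch}. Taking $T'=T_0$ and $s=0$, and summing over $|j-k|\le r$, we get \eqref{crude}.

Next free $A$ on $(v-w,v)$ and $(v,v+w)$, and $B$ on $(v-W,v)$ and $(v,v+W)$. Suppose that $|V(p)-k|\le r$. Under the free law the two sides of $v$ are independent. The number $\beta_\pm$ of jumps of $B$ between $v$ and $v\pm w$ is binomial with parameters $b_\pm$ and $N/M$, so $|\beta_\pm-a_\pm|$ has free mean at most $CT\sqrt N$. Condition on $\beta_\pm$ and apply Lemma \ref{gibbs}(ii). The free probability that $V\le k+r$ between $v$ and $v\pm w$ is at most
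\[
\min\Big(1,\ \frac{(2r+1)(2r+1+CT\sqrt N)}{1+a_\pm}\Big)\le\frac{C(r+1)^2T}{\sqrt N}.
\]
Here we used that either $a_\pm\ge N/2$ or $T\ge\sqrt N/2$. By Lemma \ref{gibbs}(i),
\[
\PP[E_r(p)\cap H]\le C(r+1)^4N^{-1}\,\E[T^2;\,|V(p)-k|\le r,\,H].
\]
Now \eqref{switch}, \eqref{Tmom} and the Cauchy--Schwarz inequality give \eqref{fine}.
\end{proof}

From now on the model is again that of $n$ independent points.

\begin{corollary}\label{bounds}
Let $r\le n^\epsilon$ and $0<u<1$.
\begin{enumerate}
\item[(i)] $\PP[E_r(u,u)]\le C(r+1)^5n^{-1/2}\bar u^{-2/3}$.
\item[(ii)] The average of $\PP[E_r(u,v)]$ over $v\in\{0,\frac1n,\dots,1\}$ is at most $C(r+1)^5n^{-2/3+4\epsilon}\bar u^{-2/3}$.
\item[(iii)] If $\delta>0$ is fixed, $\bar u\ge\delta$, and $p=(u,u+2zn^{-1/6})\in\Sigma$, then
\[
\PP[E_r(p)]\le C_\delta(r+1)^5n^{-1/2+3\epsilon},\qquad\PP[E_0(p)]\le C_\delta n^{-1/2}(1+|x|+|z|)^{-2}.
\]
\end{enumerate}
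\end{corollary}

\begin{proof}
Assume $u\le1/2$. Up to a negligible term, $\PP[E_r(p)]$ is at most $C$ times its value in the Poisson model. Indeed it is negligible if $k-r>3\sqrt n$. Otherwise a chain of at most $3\sqrt n$ points witnesses $V(p)\ge k-r$. Deleting $i\le\sqrt n$ random points spares this chain with probability at least $c$, and does not increase $L$. Finally a Poisson variable of mean $n$ lies in $[n-\sqrt n,n]$ with probability at least $c$.

Part (i) now follows from \eqref{fine} for $u\ge n^{-1/2}$, and from \eqref{crude} for smaller $u$. For (ii) we may assume \eqref{lens}. If $u\ge36\theta^2$, then $|v-u|\le3\theta\sqrt u\le u/2$ and $|v-u|/w\le12n^\epsilon u^{-1/6}$, and \eqref{fine} gives the claim. If $u<36\theta^2$, then $|v-u|\le13\theta^2$, and \eqref{crude} bounds the average by $C(r+1)n^{-1/6}\theta^2$, which is smaller than required.

In (iii), \eqref{fine} applies directly and gives the first bound. For the second, choose $v_1\notin(v-W,v+W)$ with $|v_1-u|\le2W$, and take $H=\{V(v_1)\le k\}\supset E_0(p)$. On $H\cap\{V(p)\ge k\}$, the deviations $n^{-1/6}(V-\bar V)$ at $v$ and at $v_1$ are respectively at least $x+2z^2$ and at most $x+C_\delta$. By \eqref{moments} this event has probability at most $C_\delta(1+|x|+|z|)^{-10}$.
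\end{proof}

Next we show that two distant points are seldom nearly pivotal together. The idea is that the second point can be moved a little at no cost, whereas very few heights are nearly pivotal. Random walk bounds on the number of near maxima, like that in the first half of the proof, appear for exponential weights in \cite{SSZ}.

\begin{lemma}\label{two}
Let $\eta=n^{-1/100}$ and $r\le n^\epsilon$. If $p=(u,v)$ and $p'=(u',v')$ satisfy $\bar u'\ge\eta$ and $|v-v'|\ge\eta$, then up to a negligible term
\[
\PP[E_r(p)\cap E_r(p')]\le2n^{-1/25}\,\PP[E_r(p)].
\]
\end{lemma}

\begin{proof}
By symmetry assume $u'\ge1/2$. By Lemma \ref{local} assume $|v'-u'|\le2\theta$. Let $Y$ be the Lebesgue measure of the set of $y\le1-\eta/2$ for which $E_r(u',y)$ holds. We claim that $Y\le n^{-0.49}$ w.o.p.

Work on the vertical line through $u'$. Fix $y<y'\le1-\eta/2$ with $y'-y\ge n^{-0.495}$. By \eqref{moments}, $A(1)-A(y)\ge\frac12\sqrt n(1-y)$ w.o.p. Freeing $A$ on $(y,1)$ and comparing with a binomial variable, we get $A(y')-A(y)\ge\frac14\sqrt n(y'-y)$ w.o.p. Now let $y_1<\dots<y_m\le1-\eta/2$ have gaps at least $n^{-0.495}$, and free both curves on the gaps. By Lemma \ref{gibbs}, up to a negligible term,
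\[
\PP\Big[\bigcap_iE_r(u',y_i)\Big]\le\prod_{i<m}\frac{4(2r+1)^2}{\sqrt n\,(y_{i+1}-y_i)}.
\]
The integral of the right side over all such tuples is at most $(Cn^{-1/2+2\epsilon}\log n)^{m-1}$. If $Y>n^{-0.49}$, the tuples for which the event occurs have measure at least $c_mn^{-0.49m}$. Markov's inequality with $m$ large proves the claim.

For $0\le t\le t_0=n^{-0.45}$, let $\phi_t$ be the homeomorphism of $[0,1]$ that is the identity off $(v'-\eta/2,v'+\eta/2)$, sends $v'$ to $v'+t$, and is linear on the two intervals in between. Apply $\phi_t$ to all heights, and call the new point set $\Pi_t$. Then $E_r(p)\cap E_r(p')$ holds for $\Pi$ exactly when
\[
H_t=E_r(p)\cap E_r(u',v'+t)
\]
holds for $\Pi_t$. Since $t\le\theta$, w.o.p.\ this is decided by $\Pi_t\cap\Sigma$, as in Lemma \ref{local}.

Let $h$ be the probability density on the square that agrees with the density of a point of $\Pi_t$ on $\Sigma$ and is constant elsewhere. Then $\Pi_t\cap\Sigma$ has the law of the restriction to $\Sigma$ of $n$ independent points $P_i$ of density $h$. We have
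\[
|h-1|\le Cn^{-0.44},\qquad n\int(h-1)^2\le Cn^{0.12}\theta\le Cn^{-0.04}.
\]
By Bernstein's inequality, the likelihood ratio $\prod h(P_i)\le\exp\sum(h(P_i)-1)$ is at most $2$ w.o.p. Using Lemma \ref{local} again, we get $\PP[E_r(p)\cap E_r(p')]\le2\PP[H_t]$ up to a negligible term. The average of the right side over $t\in[0,t_0]$ is at most $2\E[Y;E_r(p)]/t_0$, and the lemma follows.
\end{proof}

\section{A local limit theorem}

For exponential weights, Liu \cite{Liu} found formulas for the joint law of the passage time and the position of the geodesic, and for its scaling limit. Small ball probabilities for geodesics, their local time on the diagonal, and the probability that a vertex lies on a geodesic are studied in \cite{BB}, \cite{GZ} and \cite{AHT}, for lattice models. We need a statement for a fixed number of points that is local both in the position and in the integer length.

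\begin{theorem}\label{llt}
The location and value of the maximum of $\cV_u$ have a joint density $\psi_u(z,x)$ that is positive and continuous in $(u,z,x)\in(0,1)\times\R^2$. The maximum has law $F$. Uniformly for $(u,z,x)$ in compact sets, with $k=2\sqrt n+xn^{1/6}$ an integer,
\[
\PP[E_0(u,u+2zn^{-1/6})]=\big(\tfrac12\psi_u(z,x)+o(1)\big)\,n^{-1/2}.
\]
\end{theorem}

\begin{proof}
Let $(u_n,z_n,x_n)\to(u,z,x)$. On the vertical line through $u_n$ use the coordinate $y$ given by $v(y)=u_n+2yn^{-1/6}$, and put
\begin{align*}
\hat A(y)&=n^{-1/6}\big(A(v(y))-2u_n\sqrt n-2yn^{1/3}\big),\\
\hat B(y)&=n^{-1/6}\big(B(v(y))-2(1-u_n)\sqrt n+2yn^{1/3}\big),
\end{align*}
and $\hat V=\hat A+\hat B$. Rescale the second rows in the same way. If $m$ points lie to the left of $u_n$, the rows on the left can be realized as $\Lambda_i(v\Gamma)$. Here $\Gamma$ is the height of the $(m+1)$st point of the Poisson process in (b), and $\Gamma-nu_n$ is of order $\sqrt n$ in probability. This change of time disappears in the scaling limit. On the right we use an independent Poisson process. By (b) and the reflection symmetry of the Airy line ensemble, the four curves converge jointly to the rescaled curves $\cA_1,\cA_2,\cB_1,\cB_2$, and $\hat V$ converges to $\cV_u$, uniformly on compact sets.

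We first control $\hat V$ far from the origin. By Lemma \ref{gibbs}(i), the conditional mean of $\hat V$ on a freed interval lies above its chord. Hence, for an integer $j$,
\[
\frac{\hat V(y)-\hat V(j-1)}{y-(j-1)}
\]
is a submartingale as $y$ decreases from $j+1$ to $j$. The rescaling of $\bar V$ is at most $-2y^2$, and has bounded second derivative for $|y|\le n^{1/10}$. Subtract its slope at $j-1$ from the submartingale, and apply Doob's inequality and \eqref{moments}. For $|j|\le n^\epsilon+1$ this gives
\[
\Big\|\max_{j\le y\le j+1}(\hat V(y)+2y^2)_+\Big\|_2\le C.
\]
Larger $|y|$ are covered by Lemma \ref{local}. Summing Chebyshev's inequality over $j$ shows that $\sup_{|y|\ge K}\hat V\to-\infty$ in probability as $K\to\infty$, uniformly for large $n$. The same then holds for $\cV_u$, and (a) shows that $\max\cV_u$ has law $F$.

Fix $R>|z|+1$. By the preceding paragraph, $O_n=\sup_{|y|\ge R}\hat V$ converges jointly with the curves to $O=\sup_{|y|\ge R}\cV_u$. The Brownian Gibbs property shows that $O$ has no atoms and that the maximizer of $\cV_u$ is unique. Free both curves on $-R<y<R$, and call the conditioning $\sigma$-field $\cF_n$. With $p=(u_n,v(z_n))$, Lemma \ref{gibbs} gives
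\begin{equation}\label{formula}
\PP[E_0(p)\mid\cF_n]=1_{\{O_n\le x_n\}}\,q_n\,Z_n'/Z_n.
\end{equation}
Here $q_n$ is the free probability of the event $\Omega$ that $\hat V(z_n)=\max_{[-R,R]}\hat V=x_n$. The number $Z_n$ is the free probability that both curves stay above their second rows, and $Z_n'$ is the same probability given $\Omega$. By Skorokhod's theorem we may suppose that $O_n$, the endpoint values and the second rows converge almost surely. We work on $\{O<x\}$, and put $h_\pm=x-\cV_u(\pm R)>0$ and $t_\pm=R\mp z$.

Under the free law, the numbers $\alpha,\beta$ of jumps of $A,B$ between $-R$ and $z_n$ are independent binomial variables. Their means are both asymptotic to $2t_-n^{1/3}$, and their variances are asymptotically equal. The condition $\hat V(z_n)=x_n$ fixes $\alpha-\beta$. By the de Moivre--Laplace theorem its probability is $(\phi(x)+o(1))n^{-1/6}$. Here $\phi$ is the density of the value at $z$ of a Brownian bridge of variance $4$ from $\cV_u(-R)$ to $\cV_u(R)$. Given this condition, $\alpha+\beta$ has the same Gaussian limit as without it. Applying the two exact formulas of Lemma \ref{gibbs}(ii), we get
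\[
\sqrt n\,q_n\longrightarrow\frac{h_-h_+}{4t_-t_+}\,\phi(x)=\frac q2,\qquad\text{where}\quad q=\frac{h_-h_+}{2t_-t_+}\,\phi(x).
\]
By the classical formula for the time and height of a Brownian maximum, $q$ is the joint density at $(z,x)$ of the location and value of the maximum of that bridge.

Given $\alpha$ and $\beta$, the set of all jump positions determines $A-B$, and under the free law it is independent of the order in which the two kinds of jump occur. Conditioning on $\Omega$ affects only that order. Read outwards from $z_n$, the successive values of $k-V$ on each side become a simple random walk bridge from $0$ conditioned to stay nonnegative. By (c), under the free law given $\Omega$, the process $\hat V$ converges to a pair of Bessel bridges hanging from $(z,x)$. This is the law of the Brownian bridge given the location and value of its maximum. Jointly, $\hat A-\hat B$ converges to an independent Brownian bridge of variance $4$.

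Because of this independent bridge, the limit curves have probability zero of touching their second rows without crossing them. So $Z_n'\to Z'$ and $Z_n\to Z>0$, where $Z'$ and $Z$ are the corresponding Brownian probabilities.

By \eqref{fine}, $\sqrt n\,\PP[E_0(p)\cap H]\le C\,\PP[H]^{1/2}$ for $H\in\cF_n$. Hence $\sqrt n$ times \eqref{formula} is uniformly integrable, and
\[
\sqrt n\,\PP[E_0(p)]\longrightarrow\tfrac12\psi_u(z,x),\qquad\text{where}\quad\psi_u(z,x)=\E\big[1_{\{O<x\}}\,qZ'/Z\big].
\]
Since the left side does not involve $R$, neither does $\psi_u$. By the Brownian Gibbs property, $\psi_u$ is the joint density of the location and value of the maximum of $\cV_u$. Convergence along all sequences $(u_n,z_n,x_n)$ implies that the limit is continuous and that the convergence is locally uniform.

It remains to check positivity. On the event $\{\max\cV_u<x\}$, which has probability $F(x)>0$, we can raise the two limit curves inside $(-R,R)$ until their sum has maximum $x$ at $z$. They stay strictly above their second rows. The raised pair lies in the support of the conditioned law, so $Z'>0$ on this event.
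\end{proof}

\begin{corollary}\label{averages}
Let $J_0$, $J_+$ and $J_-$ be the averages of $\PP^\circ[E_0(p)]$ over all grid points, over those with $v=u$, and over those with $v=1-u$. Uniformly in $k$,
\[
n^{2/3}J_0=F'(x)+o(1),\qquad n^{1/2}J_+=\Psi(x)+o(1),\qquad n^{2/3}J_-=\tfrac12F'(x)+o(1).
\]
The function $\Psi$ is positive and continuous, and tends to $0$ at $\pm\infty$.
\end{corollary}

\begin{proof}
Lemma \ref{grid} lets us replace $\PP^\circ$ by $\PP$, and discard $p\notin\Sigma$. The points that are not admissible contribute $O(n^{-0.7})$. Corollary \ref{bounds}(i) and (iii) justify dominated convergence, including when $|x|\to\infty$. The same bounds pass to $\psi_u$. They give the assertions about $\Psi$, and show that $\int\psi_{1/2}(z,x)\,dz=F'(x)$ for every $x$.

The formula for $J_+$ is now immediate from Theorem \ref{llt}. On the line $v=1-u$ we have $|du|=n^{-1/6}dz$, and only $u=\frac12+O(\theta)$ contributes. This gives $J_-$. For $J_0$, note that inserting a point at a uniform height in any fixed column produces a uniform element of $S_{n+1}$. Hence all columns have the same average, and we may use the middle one. There $dv=2n^{-1/6}dz$.
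\end{proof}

\section{Ulam's statistic and class functions}\label{ulam}

We represent conjugacy classes as in \cite[Lemma 1.1]{Du}. A \emph{diagram} is a finite directed graph $G$, with loops allowed, in which all in-degrees and out-degrees are at most one. Attach independent uniform variables $U_a\in[0,1]$ to the vertices. To the edge $e=(a,b)$ attach the point
\[
p_e=(U_a,U_b)\ \text{ when studying }I,\qquad p_e=(U_a,1-U_b)\ \text{ when studying }D.
\]
Let $Q(G)$ be the probability that these points contain no chain of size $k+1$.

Let $G_\lambda$ be a union of cycles of type $\lambda$. The points $(U_a,U_b)$ of $G_\lambda$ define a conjugate of a fixed permutation of that type, the conjugating element being the ranking of the $U_a$. So $Q(G_\lambda)$ equals $\PP[I\le k\mid\lambda]$ or $\PP[D\le k\mid\lambda]$. Write $G_*$ for $G_\lambda$ when $\lambda$ is the type of an independent uniform permutation. Put $\gamma=1/2$ for $I$ and $\gamma=2/3$ for $D$.

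Let $\ell=(\log n)^2$. Call a diagram \emph{tame} if it has $n+O(\ell)$ edges and $O(\ell)$ components. The diagram $G_*$ is tame w.o.p. Any two tame diagrams can be \emph{aligned}, that is, relabelled so that they share all but $O(\ell)$ edges. If they contain isomorphic marked subgraphs with at most two edges, the alignment can identify these. To see this, set aside the marked vertices, cut each remaining cycle once, and lay the resulting paths end to end along $1\to2\to3\to\cdots$.

The \emph{influence} of an edge is $J(G,e)=Q(G-e)-Q(G)$.

\begin{lemma}\label{second}
If $e\ne e'$ are edges of a tame diagram $G$, then
\[
|J(G,e)-J(G-e',e)|\le Cn^{-\gamma-1/400}.
\]
\end{lemma}

\begin{proof}
The difference is the mean of a second difference of indicators, which is symmetric in $e$ and $e'$. It vanishes unless $p_e$ is pivotal for the points of $G-e$ or of $G-e-e'$, and likewise for $p_{e'}$. Let $K$ be the subgraph formed by $e$ and $e'$, and align $G$ with the disjoint union $G_*\sqcup K$. If the second difference is nonzero, then $E_r(p_e)\cap E_r(p_{e'})$ holds for the points of $G_*$, with $r=O(\ell)$.

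The permutation defined by $G_*$ is uniform. It is independent of the ranks of the variables of $K$ among those of $G_*$. These ranks are within $O(1/n)$ in total variation of independent uniform elements of $\{0,\dots,n\}$. So it suffices to bound the mean of
\begin{equation}\label{pair}
\PP^\circ[E_r(p)\cap E_r(p')],
\end{equation}
where $p,p'$ are formed like $p_e,p_{e'}$ from independent uniform values in $\{0,\frac1n,\dots,1\}$.

By Lemma \ref{grid} and Corollary \ref{bounds}, the mean of $\PP^\circ[E_r(p)]$ is $O(n^{-\gamma+5\epsilon})$ for every edge. It is $O(n^{-2/3+5\epsilon})$ unless we are studying $I$ and the edge is a loop. Here and below, single points that are not admissible contribute $O(n^{-0.7})$.

For $I$, the only case left is that of two loops, say $p=(u,u)$ and $p'=(u',u')$. Given $u$, the value $u'$ is within $\eta$ of $0$, $u$ or $1$ with probability $O(\eta)$. Otherwise Lemmas \ref{grid} and \ref{two} apply. So the mean of \eqref{pair} is $O(\eta n^{-1/2+5\epsilon})$.

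For $D$, suppose first that one of the edges, say $e'$, has a vertex not on the other. Given the values at all other vertices, $p'\in\Sigma$ with probability $O(\theta)$. This includes the case that $e'$ is a loop, since $p'$ then lies on the line $v=1-u$. So the mean of \eqref{pair} is $O(\theta n^{-2/3+5\epsilon})$.

Otherwise $e$ and $e'$ form a $2$-cycle, with $p=(a,1-b)$ and $p'=(b,1-a)$. We may assume $p\in\Sigma$. If $a$ is at least $2\eta$ away from $0$, $\frac12$ and $1$, then Lemmas \ref{grid} and \ref{two} gain a factor $O(n^{-1/25})$. By Corollary \ref{bounds}(ii), the other values of $a$ contribute $O(\eta^{1/3}n^{-2/3+5\epsilon})$. Since $\frac1{300}-5\epsilon>\frac1{400}$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{expansion} for $I$ and $D$]
Let $e$ be an edge of a tame diagram $G$, and align $G$ with $G_*\sqcup e$. Pass from one to the other through their common subgraph, changing one edge at a time. By Lemma \ref{second},
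\[
J(G,e)=\E J(G_*\sqcup e,e)+O(\ell n^{-\gamma-1/400}).
\]
Up to $O(1/n)$, the expectation is $J_0$ if $e$ is not a loop. For a loop it is $J_1$, where $J_1=J_+$ for $I$ and $J_1=J_-$ for $D$.

Now let $\lambda,\mu$ have at most $\ell$ parts. After alignment, $G_\lambda$ and $G_\mu$ have a common loopless subgraph $G$ that lacks $d=O(\ell)$ edges of each. Restoring the edges one by one gives
\[
Q(G)-Q(G_\lambda)=\fix(\lambda)J_1+(d-\fix(\lambda))J_0+O(\ell^2n^{-\gamma-1/400}),
\]
and the same for $\mu$. Therefore
\[
Q(G_\lambda)-Q(G_\mu)=(\fix(\lambda)-\fix(\mu))(J_0-J_1)+o(n^{-\gamma}).
\]
Average over the type $\mu$ of a uniform permutation, using $\E\fix=1$, and apply Corollary \ref{averages}.
\end{proof}

\begin{remark}
For $D$, every edge has influence of the same order $n^{-2/3}$ as the final answer. The contributions of the longer cycles cancel because all classes have $n$ edges. A fixed point matters because it is pivotal only half as often as a typical point.
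\end{remark}

\section{Spearman's rho, Kendall's tau and class functions}

For these statistics characteristic functions suffice. Rescale so that $X$ is $\rho_q/n^q$ or $\tau/n$, and write $m=m_X$ and $s=s_X$. Then $\var X\sim s^2n$ and $\bar X$ is asymptotically normal. For $\rho_q$ this is Hoeffding's combinatorial central limit theorem \cite{Ho}. For $\tau$ it follows from the representation as a sum of independent variables uniform on $\{0,\dots,i-1\}$, $i\le n$.

Let $X_\lambda$ be the statistic computed from the points $p_e=(U_a,U_b)$ of $G_\lambda$. Let $\chi_\lambda$ and $\chi$ be the characteristic functions of $X_\lambda$ and $X$.

\begin{lemma}\label{fourier}
Uniformly over $\lambda$ with at most $\ell$ parts,
\begin{equation}\label{low}
\chi_\lambda(t)-\chi(t)=-itm(\fix(\lambda)-1)\chi(t)+O(t^2\ell^2+|t|n^{-0.4}).
\end{equation}
For $n^{-0.45}\le|t|\le n^{0.1}$, both $\chi_\lambda(t)$ and $\chi(t)$ are $O(n^{-0.53})$. For $|t|\le n^{-0.45}$ we have $|\chi(t)|\le e^{-cnt^2}$ up to a negligible term.
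\end{lemma}

\begin{proof}
Apart from the loops, the points of $G_\lambda$ split into three families, each consisting of independent uniform points. So w.o.p.\ their empirical measure is within $n^{-0.45}$ of Lebesgue measure on all rectangles. In that case the contribution of an edge $e$, namely its own term for $\rho_q$ or its inversions for $\tau$, is $g(p_e)+O(n^{-0.45})$.

Let $\mu$ also have at most $\ell$ parts, and align $G_\lambda$ and $G_\mu$ on the vertex set $\{1,\dots,n\}$. Put
\[
Y=\sum_{e\in G_\lambda\setminus G_\mu}g(p_e)-\sum_{e\in G_\mu\setminus G_\lambda}g(p_e).
\]
Then $\E|X_\lambda-X_\mu-Y|=O(n^{-0.4})$, $|Y|=O(\ell)$, and $\E Y=-m(\fix(\lambda)-\fix(\mu))$. Resampling the $O(\ell)$ variables on which $Y$ depends changes $X_\mu$ by $O(\ell)$ and makes it independent of $Y$. Hence
\[
\chi_\lambda(t)-\chi_\mu(t)=it\,\chi_\mu(t)\,\E Y+O(t^2\ell^2+|t|n^{-0.4}).
\]
The coupling also gives $\chi_\mu=\chi+O(|t|\ell)$. Averaging over $\mu$ proves \eqref{low}.

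For $h\le n/10$, choose $2h$ vertices of $G_\lambda$ whose closed neighbourhoods are disjoint and have three vertices each. Split them into $h$ pairs. Exchange the two values of $U$ in pair $j$, or not, according to an independent fair sign $\omega_j$. This preserves the law of $X_\lambda$ and the ranks of all other values. Each point depends on at most one sign, so given $U$,
\[
X_\lambda=a_0+\sum_ja_j\omega_j+\sum_{i<j}b_{ij}\omega_i\omega_j,
\]
with $b_{ij}=0$ for $\rho_q$ and $b_{ij}=O(1/n)$ for $\tau$. The last sum has $L^2$ norm $O(h/n)$.

The estimate on empirical measures, averaged over the signs, shows that w.o.p.\ $a_j=\delta_j+O(n^{-0.4})$ for all $j$. Here $2\delta_j$ is the change in $\sum_eg(p_e)$ caused by exchange $j$ alone. The $\delta_j$ are independent copies of a continuous, nonconstant, piecewise analytic function of six uniform variables. Their law therefore has an absolutely continuous component, and $\E\sin^2(t\delta_j)\ge c\min(1,t^2)$. Using $|\cos y|\le\exp(-\frac12\sin^2y)$, we obtain for $|t|\le n^{0.1}$, up to a negligible term,
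\[
|\chi_\lambda(t)|\le\exp(-ch\min(1,t^2))+C|t|h/n.
\]
The second term is absent for $\rho_q$. The choice $h=\lceil n^{0.02}/\min(1,t^2)\rceil$ gives the second assertion for $\chi_\lambda$, and averaging gives it for $\chi$. The last assertion follows from the choice $h=\lfloor n/10\rfloor$ for $\rho_q$, and from the representation as an independent sum for $\tau$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{expansion} for $\rho_q$ and $\tau$]
Put $T=n^{0.1}$. Let $\xi$ be an independent integrable variable whose characteristic function $K$ vanishes off $[-1,1]$. Esseen's inequality \cite{Es} states that
\[
\sup_a\PP[a\le X_\lambda\le a+1/T]\le\frac CT\int_{-T}^T|\chi_\lambda(t)|\,dt.
\]
By Lemma \ref{fourier} the right side is $O(n^{-0.53})$. Hence adding $\xi/T$ changes the distribution function of $X_\lambda$ by $O(n^{-0.53})$, and the same holds for $X$. Fourier inversion and Lemma \ref{fourier} give
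\begin{align*}
\PP[X_\lambda\le a]-\PP[X\le a]
&=\frac1{2\pi}\int e^{-ita}\,\frac{\chi_\lambda(t)-\chi(t)}{-it}\,K(t/T)\,dt+O(n^{-0.53})\\
&=\frac{m(\fix(\lambda)-1)}{2\pi}\int_{|t|\le n^{-0.45}}e^{-ita}\chi(t)K(t/T)\,dt+O(n^{-0.53}\log n).
\end{align*}
Take $a=\E X+x\sqrt{\var X}$. By the central limit theorem and dominated convergence, the last integral is $2\pi(\varphi(x)+o(1))/(s\sqrt n)$, uniformly in $x$. Since $\kappa_X=m/s$, this completes the proof.
\end{proof}

\end{document}
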